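# A Minimum-Cut Law and a Percolation Threshold for Queue-Aware Clustering in Well-Conditioned Network MIMO Systems at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost when the base stations of a downlink network MIMO system cooperate only within clusters. We study average-cost delay and power control with finite birth–death queues and linear precoding, assuming uniformly well-conditioned channels and high SNR. For any topology and any family of admissible clusterings, the gap between the optimal cost and that of full cooperation is bounded above and below by multiples of an expected minimum cut. This cut is the least channel gain that a clustering must sever from a set of independently busy users. The constants do not depend on the size of the network or of the clusters. The two bounds use busy probabilities that merge as the SNR grows, and that coincide when rates are capped and power is cheap enough (the peak-rate regime).

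On planar lattices with finite-range links whose gains are bounded below, the law yields a phase transition. In the peak-rate regime, with clusters of at most $N$ base stations, the gap per user of queue-aware clustering decays exponentially in $N$ below a site percolation threshold and polynomially above it. For corner-excited hexagonal cells it is $e^{-\Theta(N)}$, $N^{-96/91+o(1)}$ or $\Theta(N^{-1/2})$ according as the busy probability is below, at or above $1/2$. Clustering that ignores the queues loses $\Omega(N^{-1/2})$ at every load, even with global channel knowledge.

## I. Introduction

In a network MIMO system, base stations (BSs) share user data and precode jointly. Backhaul and channel estimation limit the number of BSs that can do so, and the network is therefore divided into clusters. A basic design question is how large the clusters must be, and how they should be chosen, to approach the performance of full cooperation.

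Clusters may be fixed [2] or adapted to the channel state information (CSI) [3], and graph partitioning has been used as a design method [4]. When all users are permanently backlogged, users near cluster edges keep a loss that enlarging the clusters does little to remove [5], [6].

Bursty traffic offers another resource, because a cluster edge placed among idle users harms nobody. This observation led Cui, Huang and Lau [1] to select clusters from the queue state information (QSI). They formulated a delay-optimal Markov decision process (MDP), approximated its Q-factor by a sum over clusters, analyzed the convergence of a learning algorithm, and reported gains in simulation. Related designs followed [7]. These works do not determine how the gain from QSI scales with the cluster size, or how close bounded clusters can come to full cooperation.

The closest analytical result known to us is that of Nikbakht, Wigger, Shamai, Gorce and Poor [8]. They exploit the fact that inactive users split a linear Wyner network into subnets, which makes limited cooperation cheap. There the activity is exogenous and the criterion is multiplexing gain. Size-independent guarantees for networked average-cost MDPs are also available [9], but they assume weak interaction between neighbors.

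Three difficulties arise in comparing the two optimal costs.

- **Coupled Value Functions:** Both MDPs have exponentially many states, and the precoder couples all users. A converse must cover every joint choice of clusters, beams, powers and rates.
- **Nonlocal Precoders:** An optimal beam uses BSs that its own user cannot hear. It is therefore unclear whether the cost of a cluster edge can be charged to the links that cross it.
- **Feedback through the Queues:** A user harmed by an edge stays busy longer, which leaves fewer harmless places for later edges.

In this paper we overcome these difficulties for well-conditioned channels at high SNR. Theorem 1 reduces the gap between the two MDPs to a static minimum-cut problem, up to constants and a shift in load that vanishes with growing SNR. It requires no particular geometry and no additive approximation of the value function. Theorems 2 and 3 evaluate the cut on finite-range lattices. Below a percolation threshold, clusters of logarithmic size bring the total cost of the network within $o(1)$ of full cooperation. For corner-excited hexagonal cells above the threshold, QSI improves the gap by at most a constant factor.

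The proofs use several known tools: uplink–downlink duality [10], [11], Hilbert–Schmidt commutator estimates [12], emulation of a reference system [13], [14], and estimates from planar percolation [19]–[24].

## II. System Models

This section describes the topology, the physical layer, the traffic and the policies. The model is the birth–death model of [1, Sec. V] in continuous time, with equal arrival rates and with arbitrary linear precoders in place of zero-forcing.

### A. System Topology

There are finitely many BSs, each with any number of antennas, and a finite set $\mathcal U$ of single-antenna users. Each user has a home BS. A *pattern* is a partition of the BSs into clusters. Each antenna belongs to the cluster of its BS, and each user to the cluster of its home BS.

Let $M$ be a matrix whose rows and columns are indexed by users or antennas. Given a pattern, $M^\circ$ keeps the entries whose row and column lie in the same cluster and sets the others to zero. We put $M^\times=M-M^\circ$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Note that $\|M^\circ\|\le\|M\|$.

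### B. Physical Layer Model

The channel is a random matrix $H$ taking finitely many values, with a row $h_v$ for each user and a column for each antenna. Its entries may be dependent. We write $H_T$ for the rows in $T\subseteq\mathcal U$.

**Assumption 1 (Conditioning).** In every channel state, $I\preceq HH^*\preceq\kappa I$.

The same bounds then hold for each $H_T$. Moreover, each user $v$ has a zero-forcing vector $z_v$ with $|z_v|\le1$, $h_vz_v=1$ and $h_uz_v=0$ for $u\ne v$.

A precoder $W$ has a column $w_v$ for each user, and it *respects* a pattern if $W=W^\circ$. The SINR of user $v$ is

$$s_v(W)=\frac{|h_vw_v|^2}{1+I_v},\qquad I_v=\sum_{u\ne v}|h_vw_u|^2 .$$

Power has a price $\gamma>0$. Unequal Lagrange multipliers at different BSs can be absorbed into the columns of $H$. Rates saturate at an SINR $\Gamma\in(0,\infty]$, where $\Gamma=\infty$ gives the Shannon rates of [1]. We choose the unit of time so that the service rate at SINR $s$ is

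$$m(s)=\frac{\log(1+\min\{s,\Gamma\})}{\ell},\qquad \ell=\log\big(1+\min\{\Gamma,1/\gamma\}\big).$$

By *high SNR* we mean that $\ell$ is large.

### C. Bursty Source Model

User $v$ has a queue $Q_v\in\{0,\dots,N_Q\}$, where $N_Q\ge1$. Arrivals are independent Poisson processes of rate $\lambda>0$, and arrivals to a full queue are lost. Packet sizes are exponential and fading is fast. Thus, while a precoding map $H\mapsto W(H)$ is in use, queue $v$ has a service clock of rate

$$\mu_v=\mathbb E\,m\big(s_v(W(H))\big).$$

Each tick removes a packet if one is present. The set of busy users is $S(Q)=\{v:Q_v>0\}$.

### D. Clustering and Precoding Policy

**Definition 1 (Admissible Policy).** A *clustering rule* $\mathcal C$ assigns a pattern $\mathcal C(H)$ to each channel state. Let $\mathfrak F$ be a nonempty family of rules. An $\mathfrak F$-policy chooses at each time, causally and possibly at random, a rule $\mathcal C\in\mathfrak F$ and a precoding map for which $W(H)$ respects $\mathcal C(H)$.

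**Remark 1 (Clustering Architectures).** A family of constant rules gives the two-timescale architecture of [1], in which patterns follow the QSI but not the CSI. A family with a single rule gives *queue-blind* clustering, whether static or CSI-based. Its precoders may still use all the QSI. Full cooperation is the rule with one cluster.

## III. Problem Formulation

This section states the control problem and the properties of its Bellman equation that we need.

### A. Delay-Optimal Problem

Let $f$ be a strictly increasing holding cost. The choice $f(q)=q/\lambda$ is the delay criterion of [1].

**Problem 1.** Find the infimum $J_{\mathfrak F}$, over $\mathfrak F$-policies, of

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(\sum_v f(Q_v)+\gamma\|W\|_F^2\Big)\,dt' .$$

We write $J_0$ for the value under full cooperation. Our object of study is $J_{\mathfrak F}-J_0$.

### B. Bellman Equation

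Put $\bar s=\min\{\Gamma,\kappa/\gamma\}$ and $\beta=1+\kappa\bar s$. Then $m(\bar s)\le1+(\log\kappa)/\ell$.

**Lemma 1 (Bellman Equation and Marginal Costs).** There are constants $0<\delta\le K$, depending only on $(\lambda,f,N_Q)$, with the following property. If $\ell\ge\max\{K,\log\kappa\}$, then each family $\mathfrak F$ has a function $V$ such that

$$J_{\mathfrak F}=\sum_vf(Q_v)+\lambda\!\!\sum_{v:Q_v<N_Q}\!\!\big[V(Q+e_v)-V(Q)\big]+\min_{\mathcal C\in\mathfrak F}\mathbb E\min_{W\text{ respects }\mathcal C(H)}G(W),\tag{1}$$

where

$$G(W)=\gamma\|W\|_F^2-\sum_{v\in S(Q)}a_v\,m(s_v(W)),\qquad a_v=V(Q)-V(Q-e_v)\in[\delta,K].$$

The minimizers in (1) define an optimal stationary policy.

Moreover, let $W$ minimize $G$ subject to any prescribed set of entries being zero. Then $w_v=0$ whenever $v\notin S(Q)$ or $s_v(W)=0$, and for all $v$,

$$|w_v|^2\le\frac{K}{\gamma\ell},\qquad s_v(W)\le\bar s.\tag{2}$$

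*Proof:* See Appendix A. ∎

## IV. General Minimum-Cut Law

We first price a pattern in a single channel state. We then describe optimal service under full cooperation and combine the two.

### A. The Cost of a Pattern

Fix $H$, a nonempty set $T$ of users, and SINR targets $\sigma_v\in(0,\bar s]$ for $v\in T$. Precoders in this subsection have columns indexed by $T$. The form of the minimizer below is classical [10], [11]. We also need bounds that are independent of $|T|$.

**Lemma 2 (Minimum-Power Precoders).** There are numbers $\nu_v\in[\sigma_v/\kappa,\sigma_v]$ such that the following hold, where

$$F=\operatorname{diag}(\sqrt{\nu_v})\,H_T,\qquad Y=(I+F^*F)^{-1}F^*,$$

and $y_v$ are the columns of $Y$.

(a) If $W$ meets the targets, there are scalars $\alpha_v$ with $|\alpha_v|^2\ge\nu_v\sigma_v$ and

$$\|W\|_F^2\ge\sum_v\nu_v+\sum_v|w_v-\alpha_vy_v|^2 .$$

(b) The least power that meets the targets is $\sum_v\nu_v$. Every minimizer $W^\star$ meets them with equality and has the form $Y\operatorname{diag}(\alpha_v)$ with $|\alpha_v|\le\beta$. In particular, $\|W^\star\|\le\beta$.

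(c) Every minimizer satisfies $\|W^\star\|\le2\kappa\max_v|w_v^\star|$.

**Lemma 3 (Cost of a Pattern).** Fix a pattern and a minimum-power precoder $W^\star$.

(a) Suppose that all targets are at least $2\kappa$. Then every $W$ that respects the pattern and meets the targets satisfies

$$\|W\|_F^2\ge\|W^\star\|_F^2+\beta^{-4}\|H_T^\times\|_F^2 .$$

(b) Let $s_v^\circ$ be the SINR given by the precoder $(W^\star)^\circ$ on the channel $H_T^\circ$. There is a constant $C$, depending only on $\kappa$ and $\bar s$, such that

$$\sum_{v\in T}(\sigma_v-s_v^\circ)^+\le C\,\|H_T^\times\|_F^2 .$$

*Proof:* See Appendices B and C for Lemmas 2 and 3, respectively. ∎

**Example 1.** Some lower bound on the targets is necessary in Lemma 3(a). For $H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and targets $(1,1)$, one finds $\nu=(1/3,1/3)$, and $W=I/\sqrt3$ is a minimizer. Here cooperation saves no power although the cross links are strong.

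### B. Optimal Service under Full Cooperation

Define

$$\varepsilon=\frac1\ell\Big(\log\ell+\frac{12\kappa^3K+1}{\delta}\Big).$$

**Assumption 2 (High SNR).** We have $\ell\ge\max\{2,\,K,\,4K\log(1+2\kappa)/\delta\}$ and $\varepsilon\le1/2$.

This holds for all $\ell$ above a threshold that depends only on $(\kappa,\lambda,f,N_Q)$. Since $\varepsilon\ge(\log\kappa)/\ell$, it implies the hypothesis of Lemma 1, and $m(\bar s)\le1+\varepsilon$.

We say that the system is in the *peak-rate regime* if, in addition,

$$\Gamma<\infty,\qquad\gamma\le\frac1\Gamma,\qquad\gamma<\frac{\delta}{2\sqrt\kappa\,(1+\kappa\Gamma)^2\log(1+\Gamma)}.\tag{3}$$

Fix $Q$ and $H$, put $S=S(Q)$, and take $G$ from the Bellman equation of full cooperation. For $T\subseteq S$, let $G_T$ be the minimum of $G$ over precoders whose columns outside $T$ vanish.

**Lemma 4 (All Busy Users Are Served).** Under Assumptions 1 and 2:

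(a) $G_{T\cup\{v\}}\le G_T-(1-\varepsilon)a_v$ for every $v\in S\setminus T$.

(b) Every precoder attaining $G_S$ has $1-\varepsilon\le m(s_v)\le1+\varepsilon$ for all $v\in S$. In the peak-rate regime it has $s_v=\Gamma$, and hence $m(s_v)=1$.

*Proof:* See Appendix D. ∎

### C. Main Theorem

**Definition 2 (Minimum Cut).** For $S\subseteq\mathcal U$, let

$$\operatorname{Cut}(S,\mathcal C)=\mathbb E\,\|H_S^\times\|_F^2,\qquad \phi(S)=\min_{\mathcal C\in\mathfrak F}\operatorname{Cut}(S,\mathcal C),$$

where $H_S^\times$ is taken with respect to $\mathcal C(H)$. Let $\Phi_{\mathfrak F}(p)$ be the mean of $\phi(S)$ when $S$ contains each user independently with probability $p$.

An $M/M/1/N_Q$ queue with traffic intensity $x$ is busy with probability $\operatorname{busy}(x)=1-(1+x+\dots+x^{N_Q})^{-1}$. Put

$$\rho=\operatorname{busy}(\lambda),\qquad\rho_-=\operatorname{busy}\Big(\frac{\lambda}{1+\varepsilon}\Big),\qquad\rho_+=\operatorname{busy}\Big(\frac{\lambda}{1-\varepsilon}\Big).$$

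Thus $\rho_\pm=\rho+O(\ell^{-1}\log\ell)$. In the peak-rate regime we instead set $\rho_-=\rho_+=\rho$.

**Theorem 1 (Minimum-Cut Law).** Under Assumptions 1 and 2, every network and every family $\mathfrak F$ satisfy

$$c\,\Phi_{\mathfrak F}(\rho_-)\;\le\;J_{\mathfrak F}-J_0\;\le\;C\,\Phi_{\mathfrak F}(\rho_+).\tag{4}$$

The constants $c,C>0$ depend only on $(\kappa,\lambda,f,N_Q,\gamma,\Gamma)$. In the peak-rate regime the gap is therefore within constant factors of $\Phi_{\mathfrak F}(\rho)$.

*Proof:* See Appendix E. ∎

The following policy achieves the upper bound. Let $W^\star(Q,H)$ be the optimal full-cooperation policy given by Lemma 1, and let $\mu_v(Q)$ be its service rates.

**Algorithm 1 (Minimum-Cut Clustering on Reference Queues).**

- **Step 1 [Initialization]:** The controller keeps a vector $X$ of reference queues, each with buffer $N_Q$. It starts from $X=Q$.
- **Step 2 [Pattern Selection]:** It uses a rule that minimizes $\operatorname{Cut}(S(X),\mathcal C)$ over $\mathfrak F$.
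- **Step 3 [Per-cluster Precoding]:** Suppose the rule is constant. Each cluster observes its own diagonal block of $H$, samples $\tilde H$ from the law of $H$ conditioned on that block, and uses its own block of $W^\star(X,\tilde H)$. If the rule depends on $H$, every cluster takes $\tilde H=H$. Let $\mu'_v(X)$ be the resulting service rates.
- **Step 4 [Reference Update]:** Every arrival is copied to $X$. A tick of the real service clock of $v$ is copied with probability $\min\{1,\mu_v(X)/\mu'_v(X)\}$. Further reference ticks are generated at rate $(\mu_v(X)-\mu'_v(X))^+$. The controller simulates events it cannot observe, such as ticks at an empty real queue.

Theorem 1 also gives a statement about holding cost alone, under per-BS power constraints.

**Corollary 1 (Delay at Equal Power).** Give each BS, as its average power budget, the power it uses under $W^\star$. Let $\overline D_{\mathfrak F}$ and $\overline D_0$ be the least average holding costs within these budgets, for $\mathfrak F$ and for full cooperation. Then $\overline D_{\mathfrak F}-\overline D_0$ obeys the bounds (4).

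*Proof:* See Appendix E. ∎

**Remark 2 (Interpretation of the Selection Rule).** For constant rules, Step 2 minimizes a sum of per-cluster, per-user terms, which is the form postulated in [1]. The term of user $v$ is $\mathbf 1\{X_v>0\}$ times its mean channel gain from outside its cluster. In the peak-rate regime no Bellman equation has to be solved. The reference queues are then independent $M/M/1/N_Q$ queues, and $W^\star$ is the minimum-power precoder for the common target $\Gamma$.

## V. Application to Lattice Networks

We now evaluate the cut when the only restriction on a pattern is the size of its clusters.

### A. Lattice Model

Let $\mathcal A\subset\mathbb Z^2$ be a finite set containing $(0,0)$, $(1,0)$ and $(0,1)$. The users form the box $\mathcal U=\{1,\dots,n\}^2$, and the BSs form the set $\mathcal U+\mathcal A$. The home of user $v$ is BS $v$. Write $h_{vb}$ for the part of $h_v$ that belongs to BS $b$.

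**Assumption 3 (Finite Range).** In every channel state, $|h_{vb}|^2\ge\eta>0$ for $b\in v+\mathcal A$, and $h_{vb}=0$ otherwise.

Assumption 1 can hold uniformly in $n$ even with single-antenna BSs. It suffices that cross links have magnitude at most some $a$, and that home links have bounded magnitude at least $1+(|\mathcal A|-1)a$.

The *conflict graph* $\mathcal G$ on $\mathbb Z^2$ joins two sites when their footprints $v+\mathcal A$ intersect. Let $p_c$ be its site percolation threshold. Wyner's hexagonal model [17] has a footprint of seven points. The *corner-excited hexagonal layout* [16] places BSs at alternate corners of the cells and has $\mathcal A=\{(0,0),(1,0),(0,1)\}$. In that case $\mathcal G$ is the triangular lattice and $p_c=1/2$.

Let $\mathfrak F_N$ consist of all constant rules whose clusters have at most $N$ BSs, and put

$$\Delta_N=(J_{\mathfrak F_N}-J_0)/n^2 .$$

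All bounds below remain true if $\mathfrak F_N$ also contains the CSI-dependent rules with this size limit. Constants may now also depend on $\eta$ and $\mathcal A$, but never on $n$ or $N$.

### B. The Percolation Threshold

**Theorem 2 (Threshold for Every Footprint).** Under Assumptions 1–3, the following hold for all sufficiently large $N$ and all $n\ge N^2$.

(a) If $\rho_+<p_c$, then $e^{-CN}\le\Delta_N\le e^{-cN}$.

(b) If $\rho_->p_c$, then $c/N\le\Delta_N\le C/\sqrt N$.

(c) At every load, every queue-blind rule with clusters of at most $N$ BSs has gap per user at least $c/\sqrt N$. Some static pattern has gap per user at most $C/\sqrt N$.

*Proof:* See Appendix F. ∎

In case (a), clusters of size $\Theta(\log n)$ are necessary and sufficient for the total gap $n^2\Delta_N$ to vanish as $n\to\infty$.

### C. Exact Orders for Hexagonal Cells

**Theorem 3 (Three Regimes).** Consider the corner-excited hexagonal layout under Assumptions 1–3, and let $N\to\infty$ with $n\ge N^2$. If $\rho_->1/2$, then $\Delta_N=\Theta(N^{-1/2})$. In the peak-rate regime,

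$$\Delta_N=\begin{cases}e^{-\Theta(N)},&\rho<1/2,\\[2pt] N^{-96/91+o(1)},&\rho=1/2,\\[2pt] \Theta(N^{-1/2}),&\rho>1/2.\end{cases}$$

*Proof:* See Appendix G. ∎

**Remark 3 (Interpretation of the Regimes).** Below the threshold, idle cells enclose the busy ones in small islands, and each island can be a cluster. At the threshold, islands of diameter $L$ hold about $L^{91/48}$ users and can be separated by sacrificing a bounded number of users per $L\times L$ box. Above it, an edge of length $L$ must harm order $L$ users.

### D. Weak Long-Range Links

**Corollary 2.** Keep Assumptions 1–3, except that $h_{vb}$ may be nonzero outside the footprint. Put

$$\zeta=\max_v\sum_{b\notin v+\mathcal A}\|b-v\|_\infty\,\mathbb E|h_{vb}|^2 .$$

All lower bounds in Theorems 2 and 3 remain valid. If $\rho_+<p_c$, then for large $N$,

$$\Delta_N\le C\big(\zeta/\sqrt N+e^{-c\sqrt N}\big),$$

with constants independent of $\zeta$.

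*Proof:* See Appendix F. ∎

Below the threshold, queue-aware clustering thus pays at order $N^{-1/2}$ only for the weak links. Queue-blind clustering also pays for the strong ones.

## VI. Discussion

The results have the following limits.

- Assumption 1 excludes deep fades, and in particular untruncated Rayleigh fading.
- The converse concerns linear precoding with disjoint clusters and interference treated as noise. It is not an information-theoretic converse.
- The constants in (4) deteriorate with the SNR and the buffer size. The theorems describe scaling in $n$ and $N$ and are not numerical predictions for small clusters.
- Outside the peak-rate regime, Theorem 2 does not classify the loads with $\rho_-\le p_c\le\rho_+$, for which $|\rho-p_c|=O(\ell^{-1}\log\ell)$. Algorithm 1 then also requires the solution of the full-cooperation MDP.
- With constant rules, Algorithm 1 needs only intra-cluster CSI. It does need the global reference state and the solution of a graph partitioning problem.

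## VII. Summary

For well-conditioned channels at high SNR, we have bounded the cost of clustering in the delay-optimal network MIMO problem from both sides by an expected minimum cut of the busy users. On finite-range lattices, the value of queue-aware clustering is consequently governed by percolation. In the peak-rate regime the threshold is exact. For corner-excited hexagonal cells it is busy probability $1/2$, where the gap decays with exponent $96/91$ in the cluster size.

## Appendix A: Proof of Lemma 1

Impose temporarily the constraint $|w_v|^2\le1/\gamma$. Then $s_v\le\kappa/\gamma$, so all service rates are at most $m(\bar s)\le2$. The action set is compact and does not depend on $Q$, and costs and rates are continuous in the action. The state with all buffers full is reachable under every policy. The theory of unichain MDPs, with uniformization, therefore gives a solution $(J,V)$ of the optimality equation [18, Secs. 8.4 and 11.5].

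*Marginal costs.* Realize each service clock by thinning a Poisson process of rate 2. In a unit of time, queue $v$ receives at least $N_Q$ arrivals and no point of that process with probability

$$p_0=e^{-2}\Pr[\operatorname{Poisson}(\lambda)\ge N_Q].$$

Hence, from any state and under any control with rates at most 2, the queue fills within mean time $\tau_0=1/p_0$.

Run two systems from $Q$ and $Q-e_v$ with the same arrivals, clocks and actions. They differ by one packet at $v$ until a time $\tau$, after which they agree. They cannot merge before the first Poisson point at $v$, and they have merged once the smaller queue is full. Thus $(\lambda+2)^{-1}\le\mathbb E\tau\le\tau_0$.

The process $V(Q(t))+\int_0^t(\text{cost rate}-J)\,dt'$ is a submartingale under any policy, and a martingale under a minimizing one. Choose the common actions to be minimizing first for one system and then for the other, and stop at $\tau$. The power costs cancel, and we obtain $\delta\le a_v\le K$ with

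$$\delta=\frac{\min_q\,[f(q)-f(q-1)]}{\lambda+2},\qquad K=\tau_0\max_q\,[f(q)-f(q-1)].$$

*Minimizers.* Now minimize $G$ without the temporary constraint. Minimizers exist because $G$ is continuous and coercive. Scaling $w_v$ by $\sqrt\theta$, with $0\le\theta<1$, preserves zero entries, multiplies $s_v$ by $\theta$, and lowers no other SINR. This shows that $w_v=0$ if $v\notin S(Q)$ or $s_v=0$, and that $s_v\le\Gamma$. It also gives

$$\gamma(1-\theta)|w_v|^2\le K\,[m(s_v)-m(\theta s_v)]\le\frac K\ell\log\frac1\theta .$$

Letting $\theta\to1$ yields $|w_v|^2\le K/(\gamma\ell)\le1/\gamma$, and (2) follows.

The temporary constraint therefore does not change the minimum, and $(J,V)$ solves (1). The submartingale property now applies to every policy of finite expected cost. Hence $J=J_{\mathfrak F}$ and the minimizers are optimal. ∎

## Appendix B: Proof of Lemma 2

Put $t_v=\sigma_v/(1+\sigma_v)$. For $\nu\in(0,\infty)^T$, let $\Lambda=\operatorname{diag}(\nu_v)$, $A=I+F^*F$ and $Z=FY$, and let $F_v$ be row $v$ of $F$. Assumption 1 gives $\Lambda\preceq FF^*\preceq\kappa\Lambda$, so $\det A\ge\prod_v(1+\nu_v)$.

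The function $\sum_vt_v\log\nu_v-\log\det A$ therefore tends to $-\infty$ when any $\nu_v$ tends to $0$ or $\infty$. Choose $\nu$ to maximize it. Stationarity says that $Z_{vv}=t_v$. Since $I-Z=(I+FF^*)^{-1}$,

$$\frac1{1+\kappa\nu_v}\le1-t_v\le\frac1{1+\nu_v},$$

which gives $\sigma_v/\kappa\le\nu_v\le\sigma_v$.

(a) For any $W$, set $\alpha_v=F_vw_v/t_v$. From $Ay_v=F_v^*$ and $F_vy_v=t_v$ we obtain

$$(w_v-\alpha_vy_v)^*A(w_v-\alpha_vy_v)=w_v^*Aw_v-|F_vw_v|^2/t_v .$$

Summing over $v$ and using $1/t_v=1+1/\sigma_v$ gives

$$\|W\|_F^2-\sum_v\nu_v=\sum_v(w_v-\alpha_vy_v)^*A(w_v-\alpha_vy_v)+\sum_v\nu_v\Big(\frac{|h_vw_v|^2}{\sigma_v}-1-I_v\Big).\tag{5}$$

If $W$ meets the targets, every term of the last sum is nonnegative and $|\alpha_v|^2\ge\nu_v\sigma_v$. Since $A\succeq I$, part (a) follows.

(b) The precoder $Y\operatorname{diag}(\alpha_v)$ meets all targets with equality exactly when $x_v=|\alpha_v|^2$ solves

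$$\frac{t_v^2}{\sigma_v}\,x_v-\sum_{u\ne v}|Z_{vu}|^2x_u=\nu_v\qquad(v\in T).\tag{6}$$

We have $Z-Z^2=Y^*Y$ and $\|A\|\le\beta$. The coefficients in row $v$ of (6) therefore sum to

$$(Z-Z^2)_{vv}=|y_v|^2\ge\nu_v/\beta^2>0 .$$

The system is strictly diagonally dominant and has a unique solution. Evaluating (6) at the smallest and at the largest coordinate gives $0<x_v\le\beta^2$.

For this solution the right side of (5) vanishes, so the minimum power is $\sum_v\nu_v$. Conversely, any minimizer makes every term on the right of (5) vanish, so it has the stated form. Finally, $\|Y\|\le1/2$ because $x/(1+x^2)\le1/2$.

(c) Let $B=A^{-1}H_T^*$, so that $\|B\|\le\sqrt\kappa$. We have $B\Lambda H_T=I-A^{-1}$, and $H_T$ has a right inverse of norm at most 1. Hence $\|B\Lambda\|\le1$, and $U=B(I+\Lambda)$ has norm at most $2\sqrt\kappa$.

The columns of $U$ satisfy $h_vu_v=(1+\nu_v)t_v/\nu_v\ge1$, so $|u_v|\ge\kappa^{-1/2}$. Each $w_v^\star$ is a multiple of $u_v$, with a coefficient of modulus at most $\sqrt\kappa\,|w_v^\star|$. This proves (c). ∎

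## Appendix C: Proof of Lemma 3

*Comparison of $Y^\times$ and $F^\times$.* Let $g(x)=x/(1+x^2)$, and define

$$\tilde F=\begin{pmatrix}0&F\\F^*&0\end{pmatrix},\qquad\text{so that}\qquad g(\tilde F)=\begin{pmatrix}0&Y^*\\Y&0\end{pmatrix}.$$

Let $\Pi_\omega$ be the coordinate projection onto the users and antennas of cluster $\omega$. Then

$$\sum_\omega\|[\Pi_\omega,\tilde F]\|_F^2=4\|F^\times\|_F^2,\qquad\sum_\omega\|[\Pi_\omega,g(\tilde F)]\|_F^2=4\|Y^\times\|_F^2 .$$

Work in an orthonormal eigenbasis of $\tilde F$, with eigenvalues $x_i$. The $(i,j)$ entries of the two commutators are $(\Pi_\omega)_{ij}(x_j-x_i)$ and $(\Pi_\omega)_{ij}(g(x_j)-g(x_i))$. Since $g$ is 1-Lipschitz,

$$\|Y^\times\|_F\le\|F^\times\|_F .\tag{7}$$

Now suppose that all targets are at least $2\kappa$. Then $\nu_v\ge2$, so each nonzero eigenvalue has $2\le x_i^2\le\beta-1$. It follows that $|1-x_ix_j|\ge1$ for all $i,j$. The identity

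$$g(x)-g(y)=\frac{(x-y)(1-xy)}{(1+x^2)(1+y^2)}$$

then gives the reverse estimate

$$\|Y^\times\|_F\ge\beta^{-2}\|F^\times\|_F\ge\beta^{-2}\|H_T^\times\|_F .\tag{8}$$

(a) In Lemma 2(a) we have $|\alpha_v|\ge1$, and $w_v$ vanishes outside the cluster of $v$. Hence $\sum_v|w_v-\alpha_vy_v|^2\ge\|Y^\times\|_F^2$. Apply (8) and Lemma 2(b).

(b) Abbreviate $H=H_T$, $W=W^\star$ and $\chi=\|H^\times\|_F$. Lemma 2(b) and (7) give

$$\|W^\times\|_F\le\beta\sqrt{\bar s}\,\chi,\qquad\|W^\times\|\le2\beta .$$

Put $M=(HW)^\circ$ and $D=(H^\times W^\times)^\circ$. Then $H^\circ W^\circ=M-D$ and $\|M\|\le\sqrt\kappa\,\beta$. Define

$$\xi_v=2|M_{vv}||D_{vv}|,\qquad\xi'_v=2|(DM^*)_{vv}|+\sum_u|D_{vu}|^2 .$$

On passing from $M$ to $M-D$, the signal power of $v$ falls by at most $\xi_v$, and the squared norm of row $v$ rises by at most $\xi'_v$. The new signal power is thus at least $\sigma_v(1+I_v)-\xi_v$, and the new interference is at most $I_v+\xi_v+\xi'_v$. Consequently,

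$$s_v^\circ\ge\sigma_v-(1+\bar s)(\xi_v+\xi'_v).$$

Since $M$ is block diagonal, $(DM^*)_{vv}=(H^\times W^\times M^*)_{vv}$. The Cauchy–Schwarz inequality gives

$$\sum_v|D_{vv}|\le\chi\|W^\times\|_F,\qquad\sum_v|(DM^*)_{vv}|\le\chi\|W^\times\|_F\|M\| .$$

Also $\|D\|_F\le2\beta\chi$. Therefore $\sum_v(\xi_v+\xi'_v)\le C\chi^2$. ∎

## Appendix D: Proof of Lemma 4

(a) Let $W$ attain $G_T$. Unless it is zero, $W$ is a minimum-power precoder for its own positive SINRs. Lemma 2(c) and (2) give $\|W\|^2\le4\kappa^2K/(\gamma\ell)$.

Put $s_0=(e^\ell-1)/\ell$. Replace $W$ by $W-z_vh_vW$, and then set column $v$ equal to $\sqrt{s_0}\,z_v$. The other users receive exactly what they received before, and $v$ has SINR $s_0$. The power cost rises by at most

$$\gamma\big(3\kappa\|W\|^2+s_0\big)\le\frac{12\kappa^3K+1}{\ell}.$$

Since $s_0\le\Gamma$ and $1+s_0\ge e^\ell/\ell$, we have $m(s_0)\ge1-(\log\ell)/\ell$. Together with $a_v\ge\delta$, this proves (a).

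(b) Let $W$ attain $G_S$. Deleting column $v$ gives $G_{S\setminus\{v\}}\le G_S+a_vm(s_v)$. By (a), $m(s_v)\ge1-\varepsilon$. The upper bound follows from (2).

Now assume (3), so that $\bar s=\Gamma$ and $\ell=\log(1+\Gamma)$. From $m(s_v)\ge1/2$ and $\ell\ge2$ we get $s_v\ge1$. Suppose that $s_v<\Gamma$, and replace $w_v$ by $w_v+\theta(h_vw_v)z_v$. This multiplies $s_v$ by $(1+\theta)^2$ and changes no other SINR. By Lemma 2(b) and (3), the derivative of $G$ at $\theta=0$ is at most

$$2\gamma\sqrt\kappa\,|w_v|^2-\frac{2a_vs_v}{(1+s_v)\ell}\le2\gamma\sqrt\kappa\,\beta^2-\frac\delta\ell<0 .$$

This contradicts minimality. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

*Lower bound.* Take the optimal stationary $\mathfrak F$-policy of Lemma 1, with stationary law $\pi$ and precoders $W$. These precoders vanish on idle users and have $s_v\le\bar s$.

Let $V$ and $G$ now belong to the *full-cooperation* Bellman equation. The generator of the $\mathfrak F$-policy, applied to $V$, has mean zero under $\pi$. Subtracting (1) therefore gives

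$$J_{\mathfrak F}-J_0=\mathbb E_\pi\mathbb E_H\,[\,G(W)-G_{S(Q)}\,].\tag{9}$$

Fix $Q$ and $H$, and put $S=S(Q)$ and $T=\{v\in S:s_v(W)\ge2\kappa\}$. Delete the columns of $W$ outside $T$. The result respects the pattern and meets the targets $\sigma_v=s_v(W)$ on $T$. Comparing it with the minimum-power precoder for these targets, Lemma 3(a) gives

$$G(W)\ge G_T+\gamma\beta^{-4}\|H_T^\times\|_F^2-K\,m(2\kappa)\,|S\setminus T| .$$

This also holds when $T$ is empty. Lemma 4(a) gives $G_T\ge G_S+\frac\delta2|S\setminus T|$, and Assumption 2 gives $Km(2\kappa)\le\delta/4$. Every row of $H$ has squared norm at most $\kappa$. Hence

$$G(W)-G_S\ge c\,\|H_S^\times\|_F^2,\qquad c=\min\{\gamma\beta^{-4},\,\delta/(4\kappa)\}.$$

By (9), $J_{\mathfrak F}-J_0\ge c\,\mathbb E_\pi\phi(S(Q))$.

The service rates of this policy are at most $1+\varepsilon$, and at most 1 in the peak-rate regime. Using common arrivals and thinned service clocks, $Q$ dominates a vector of independent queues served at that maximal rate. Under $\pi$, the set $S(Q)$ therefore stochastically contains a set of independently chosen users of density $\rho_-$. Since $\phi$ is increasing, the lower bound follows.

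*Upper bound.* Run Algorithm 1. By Step 4, $X$ is exactly the Markov chain of the optimal full-cooperation policy. By Lemma 4(b) and the same monotone coupling, its stationary busy set is stochastically contained in a set of independently chosen users of density $\rho_+$. Thus the stationary mean of $\phi(S(X))$ is at most $\Phi_{\mathfrak F}(\rho_+)$.

Fix $X$. Under a constant rule, each sampled matrix $\tilde H$ has the law of $H$ and agrees with $H$ on the block of its cluster. The pair formed by a cluster's channel block and precoder block thus has the same law as if $\tilde H=H$. For either kind of rule, two facts follow.

- Each BS uses at most the mean power that it uses under $W^\star(X,H)$.
- The SINR of $v$ without inter-cluster interference has the law of $s_v^\circ$ in Lemma 3(b). Here $T=S(X)$, and the targets are the SINRs of $W^\star(X,H)$.

The transmitted precoder is block diagonal, with blocks of norm at most $\beta$. The inter-cluster interference at $v$ is therefore at most $\beta^2|h_v^\times|^2$. The function $m$ is $1/\ell$-Lipschitz and satisfies $m(s/(1+y))\ge m(s)-y/\ell$ for $y\ge0$. Lemma 3(b) now gives

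$$\sum_v\big(\mu_v(X)-\mu'_v(X)\big)^+\le C\,\phi(S(X)).\tag{10}$$

Call a reference tick at $v$ that has no matching real tick a *miss*. Misses occur at rate $(\mu_v-\mu'_v)^+$. Every other event preserves the inequality $Q_v\le X_v$, and this inequality holds whenever $X_v=N_Q$. So $Q_v>X_v$ is possible only between a miss and the next visit of $X_v$ to $N_Q$. By Appendix A, each such interval has conditional mean length at most $\tau_0$.

The long-run fraction of time with $Q_v>X_v$ is thus at most $\tau_0$ times the long-run rate of misses at $v$. By (10), the real holding cost exceeds the reference holding cost by at most

$$C\,\tau_0\,[f(N_Q)-f(0)]\,\Phi_{\mathfrak F}(\rho_+).$$

The real power does not exceed the reference power, and the reference cost is $J_0$. This proves (4).

*Corollary 1.* A policy within the budgets uses no more total power than $W^\star$. Since $W^\star$ solves Problem 1 under full cooperation, its holding cost is $\overline D_0$. For the same reason, the holding cost of any $\mathfrak F$-policy within the budgets is at least $\overline D_0+J_{\mathfrak F}-J_0$. Algorithm 1 respects every budget and gives the upper bound. ∎

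## Appendix F: Proofs of Theorem 2 and Corollary 2

We use the following fact [19, Theorem 3].

**(P1)** For site percolation on $\mathcal G$ with $p<p_c$, the component of a given site has at least $k$ sites with probability at most $e^{-ck}$, where $c=c(p)>0$.

Let $R_k(S)$ be the least number of sites whose deletion from $S$ leaves only components of size at most $k$ in $\mathcal G$. This quantity has been studied for random graphs in [15]. Put $r_k(p)=\mathbb E R_k(S)/n^2$, where $S\subseteq\mathcal U$ contains each site independently with probability $p$. We claim that

$$\eta\,r_N(p)\le\Phi_{\mathfrak F_N}(p)/n^2\le\kappa\,r_{\lfloor N/|\mathcal A|\rfloor}(p).\tag{11}$$

For the left inequality, fix a channel state and a pattern. Delete each user of $S$ whose footprint leaves its cluster. Each deleted user contributes at least $\eta$ to $\|H_S^\times\|_F^2$. Adjacent remaining users share a BS and hence a cluster. Since homes are distinct, the remaining components have size at most $N$. The argument holds state by state, so it covers CSI-dependent rules.

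For the right inequality, take an optimal deletion. Make the union of the footprints of each remaining component a cluster, and make all other BSs singletons. These clusters are disjoint and have at most $N$ BSs. Only deleted users contribute to the cut, each at most $\kappa$.

By Theorem 1 and (11), it remains to estimate $r_k$.

(a) Deleting all components larger than $k$ gives $r_k(\rho_+)\le e^{-ck}$, by (P1). A horizontal run of $k+1$ sites of $S$ forces a deletion. Counting disjoint runs gives $r_k(\rho_-)\ge\rho_-^{k+1}/(2k+2)$.

(b) Let $d$ be the diameter of $\mathcal A$ in the maximum norm. Deleting $d$ rows after every $\lfloor\sqrt k\rfloor$ rows, and likewise for columns, gives $r_k(p)\le C/\sqrt k$ for every $p$.

For $p>p_c$, a site belongs to an infinite component with positive probability. If it does, and it is farther than $dk$ from the boundary of $\mathcal U$, its component within $\mathcal U$ has more than $k$ sites. So such components contain at least $cn^2$ sites on average. Each of these sites is either deleted or lies in a remaining piece adjacent to a deleted site. The degree of $\mathcal G$ is at most $|\mathcal A|^2$, so one deletion accounts for at most $1+|\mathcal A|^2k$ sites. Hence $r_k(p)\ge c/k$.

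(c) For a single rule $\mathcal C$, the argument for (11) gives

$$\Phi_{\{\mathcal C\}}(p)=p\operatorname{Cut}(\mathcal U,\mathcal C)\ge p\,\eta\,R_N(\mathcal U).$$

The graph $\mathcal G$ contains the triangular lattice. Inequality (12) of Appendix G and monotonicity therefore give $R_N(\mathcal U)\ge cn^2/\sqrt N$. For the upper bound, tile the BSs by squares of side $\lfloor\sqrt N\rfloor$. Only $O(n^2/\sqrt N)$ footprints meet more than one tile.

*Corollary 2.* Additional links can only increase the cut, so the lower bounds persist.

For the upper bound, let $S$ have density $\rho_+$ and put $L=\lfloor\sqrt N/2\rfloor$. Call a component of $S$ *small* if the union of its footprints has diameter at most $L/2$. Give all BSs in that union a common *anchor*, namely one site of the component. Every other BS is its own anchor.

Take a uniformly shifted tiling by $L\times L$ squares, and group the BSs according to the tiles of their anchors. Each cluster has at most $(2L)^2\le N$ BSs.

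A footprint link of a user in $S$ is cut only if its component is not small. By (P1), this has probability at most $Ce^{-cL}$. Again by (P1), the mean distance from a BS to its anchor is bounded. A random shift separates two points $x,y$ with probability at most $2\|x-y\|_\infty/L$. Any other link $(v,b)$ is therefore cut with probability at most $C\|b-v\|_\infty/L$. Sum over links and apply Theorem 1. ∎

## Appendix G: Proof of Theorem 3

Call the sites of $S$ open. Besides (P1) and the BK inequality [21], we use two facts about the triangular lattice.

**(P2)** We have $p_c=1/2$. A box with no open left–right crossing has a closed top–bottom crossing. At $p=1/2$, the annulus between an $L\times L$ box and the concentric $3L\times3L$ box contains a closed circuit around the inner box with probability at least $c_0>0$, uniformly in $L$ [20].

**(P3)** Let $\Xi_L$ be the size of the largest open component within an $L\times L$ box at $p=1/2$. There is a function $\psi(L)=L^{91/48+o(1)}$ such that, for all $x\ge0$,

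$$\Pr[\Xi_L\ge x\psi(L)]\le Ce^{-cx},\qquad\Pr[\Xi_L\ge c\,\psi(L)]\ge c .$$

Here $\psi(L)$ is $L^2$ times the one-arm probability, whose exponent is $5/48$ [24]. For the two inequalities, see [22, Proposition 6.3] and [23, Theorem 1, Remark (ii) and Sec. 3.2].

*Above the threshold.* Fix $p>1/2$ and $p'\in(1/2,p)$. A configuration of density $p'$ is obtained from one of density $p$ by closing each open site independently with probability $q=1-p'/p$.

Suppose that an $L\times L$ box has at most $aL$ vertex-disjoint open left–right crossings. By Menger's theorem, closing at most $aL$ sites destroys all such crossings. This standard comparison of densities, with (P1) and (P2), gives

$$q^{aL}\,\Pr\nolimits_p[\text{at most }aL\text{ disjoint crossings}]\le\Pr\nolimits_{p'}[\text{no crossing}]\le Le^{-cL}.$$

Choose $a>0$ small. For large $L$, with probability at least $1/2$, the box then has more than $aL$ disjoint open crossings in each of the two directions.

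On this event, deleting at most $aL/2$ sites leaves more than $aL/2$ crossings intact in each direction. By planarity, every left–right crossing shares a site with every top–bottom crossing, and different pairs share different sites. A component with at least $a^2L^2/4$ sites therefore survives. For $L=\lceil3\sqrt k/a\rceil$ this exceeds $k$, so the box requires more than $aL/2$ deletions. Summing over $\lfloor n/L\rfloor^2$ disjoint boxes gives

$$r_k(p)\ge c/\sqrt k\qquad(p>1/2).\tag{12}$$

With (11), Theorem 1 and Theorem 2(b), this proves $\Delta_N=\Theta(N^{-1/2})$ when $\rho_->1/2$.

*At the threshold, lower bound.* Fix a small $\theta>0$ and take $L=\lceil k^{48/91+\theta}\rceil$. By (P3), for large $k$, each $L\times L$ box contains a component larger than $k$ with probability at least $c$. Such a box needs a deletion. Hence $r_k(1/2)\ge c/L^2$.

*At the threshold, upper bound.* Take $L=\lfloor k^{48/91-\theta}\rfloor$. Extend the configuration to the whole lattice, and cover $\mathcal U$ by $\lceil n/L\rceil^2$ tiles of side $L$. For each tile $B$, let $B^+$ be the concentric box of side $3L$, and make two deletions.

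First, delete a smallest set of sites that meets every open path in $B^+$ from $B$ to the boundary of $B^+$. By Menger's theorem, its size is the maximal number of disjoint such paths. By (P2) and the BK inequality, this number is at least $j$ with probability at most $(1-c_0)^j$. Its mean is thus at most $1/c_0$.

Second, delete all of $B$ if $B^+$ originally contained an open component with more than $k$ sites. By (P3), this has probability at most $C\exp(-ck/\psi(3L))$, which is below $L^{-2}$ for large $k$. The mean number of sites deleted in this step is at most 1.

Any remaining component that meets $B$ lies in $B^+$, by the first deletion. It has at most $k$ sites, by the second. Therefore $r_k(1/2)\le C/L^2$.

Since $\theta$ was arbitrary, $r_k(1/2)=k^{-96/91+o(1)}$, uniformly for $n\ge k^2$. In the peak-rate regime $\rho_-=\rho_+=\rho$, so (11) and Theorem 1 give the critical case. The case $\rho<1/2$ is Theorem 2(a). ∎
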